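# On Regularizing Multilevel Programming Problems of Any Depth with Nonunique Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Schmidt remove the ambiguity of a convex two-level problem by adding a small multiple of a strongly convex upper level objective to the lower one. We extend this idea to any number $k$ of levels, arbitrary feasible sets and bounded objectives. The regularization weights of each level become decision variables of its immediate superior, who pays a linear price for them. In the resulting $k$-level problem, no level's optimal value depends on how the levels below it break ties. Errors of size $\varepsilon$ change the leader's value by $O(\varepsilon^{2^{1-k}})$. The constant depends only on the prices, and the exponent is sharp for this scheme.

For compact problems with continuous objectives and feasible set mappings, the regularized problem is solvable. As the prices grow, its solutions accumulate only at points which solve the original problem for some way of breaking ties. These points are optimistic solutions if the lower optimal value functions are continuous and the prices grow at sufficiently separated rates.

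We also study small continuous regularizing terms which are fixed in advance and depend on the objective values alone. A random term of this kind works almost surely for each bounded three-level problem. There is a four-level problem for which none works.

**Keywords:** multilevel programming, regularization, optimistic and pessimistic solutions, stability

## 1. Introduction

Multilevel problems model chains of delegation, hierarchical planning, and sequences of attack and defence. Let a nonempty set $\Omega\subseteq R^{n_1}\times\dots\times R^{n_k}$, $k\ge2$, and functions $f_1,\dots,f_k:\Omega\to R$ be given. In problem **(P)** the levels decide in the order $1,\dots,k$. Level $i$ knows $x_1,\dots,x_{i-1}$, anticipates the later decisions, and solves

$$f_i(x_1,\dots,x_k)\to\text{“}\min_{x_i}\text{”},\qquad (x_1,\dots,x_k)\in\Omega. \tag{1.1}$$

This has no definite meaning when a later level has several optimal decisions. For two levels one usually adopts the optimistic or the pessimistic convention. The two values may differ, and both may jump under small changes of the data.

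With more levels, the optimistic convention does not even guarantee a solution. Take $x_1\in[-1,1]$, $x_2,x_3\in[0,1]$ and

$$f_1=x_1^2+x_2,\qquad f_2=x_2(1-2x_3),\qquad f_3=-x_1x_3 .$$

An optimistic second level chooses $x_2=0$ for $x_1<0$ and $x_2=1$ for $x_1\ge0$, so the leader's infimum is not attained. From five levels on, deciding feasibility of the optimistic formulation is $\Sigma^p_{k-1}$-complete even for bounded linear problems without linking constraints [15].

For $k=2$, Dempe and Schmidt [3] replace $f_2$ by $f_2+\alpha f_1$. The result is again a two-level problem. It is unambiguous, and it approximates the optimistic problem as $\alpha\searrow0$. Their argument rests on strong convexity of the regularized lower level. It cannot be iterated, since a middle level faces a nonconvex problem even when all data are convex.

We obtain a regularization with these properties for every $k$, without convexity. The main step is to let each level choose, at a price, the weights in the objective of the next level. Theorem 2.2 shows that this removes the ambiguity of the optimal values for every problem with bounded objectives. Its error bound involves no dimensions, degrees or regularity constants. Solvability and convergence follow under compactness and continuity assumptions (Theorems 2.5, 3.2 and 3.3). Section 4 shows that small continuous functions of the objective values, fixed in advance, can do the same job for the leader's value up to three levels and no further.

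Adding a share of the leader's objective to the follower's is an old device [1]. Molodtsov [12] used it with the opposite sign for pessimistic problems, cf. also [10]. The inequality behind each step of our induction is known in contract and pricing theory, where it turns approximate incentives into exact ones at a square-root loss [5, 11]. Uniqueness of equilibrium payoffs under unrestricted transfers is studied in [4]. Our weights, in contrast, tend to zero, so that the original problem is recovered.

Among other approaches, Royset [14] constructs stable substitutes for nonconvex optimistic two-level problems, without rates. Generic well-posedness of supinf problems is proved in [6, 9]. Recent iterative methods treat two levels with nonunique solutions [17], or many levels with smooth single-valued responses [16]. Existence, closedness and discrete approximation of equilibria are classical for any depth [2, 7, 8], but these results leave the value ambiguous.

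Section 2 introduces the regularization. Section 3 gives an algorithm and the convergence results. Section 4 treats terms fixed in advance, and Section 5 comments on the scope of the results. Two auxiliary proofs are in the Appendix.

## 2. The regularization approach

### 2.1. Preliminaries

We need a notion of solution which covers all ways of breaking ties, as well as inexact minimization.

A *position of level $i$* is an initial segment $p=(x_1,\dots,x_{i-1})$ of a point of $\Omega$. Points of $\Omega$ count as positions of level $k+1$. Let $X_i(p)$ be the set of those $x_i$ for which $(p,x_i)$ is a position. We write $x^{\le i}=(x_1,\dots,x_i)$.

A *rule from $p$* prescribes a feasible decision at $p$ and at every position of level at most $k$ which extends $p$. From each of these positions it generates a point of $\Omega$. It is an *$\varepsilon$-rule*, $\varepsilon\ge0$, if at each such position $p'$, of level $j$ say,

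$$f_j(x)\le f_j(y)+\varepsilon$$

whenever $x$ is generated from $p'$ and $y$ is generated from $(p',y_j)$ for some $y_j\in X_j(p')$.

The point which an $\varepsilon$-rule generates from $p$ is an *$\varepsilon$-outcome* of $p$. An *$\varepsilon$-solution* is an $\varepsilon$-outcome of the empty position. For $\varepsilon=0$ we speak of exact rules, exact outcomes and *solutions*. Solutions are thus the paths of pure subgame perfect equilibria.

An $\varepsilon$-rule restricts to an $\varepsilon$-rule from every later position. Conversely, rules from the different positions $(p,y_i)$ can be chosen independently and joined. The *spread* of a problem is

$$D(\varepsilon):=\sup\{f_1(x)-f_1(y)\mid x,y\text{ are }\varepsilon\text{-solutions}\}.$$

We call the problem *determinate* if $D(\varepsilon)\to0$ for $\varepsilon\searrow0$. We use two assumptions.

**(A1)** $0\le f_i\le1$ on $\Omega$ for all $i$.

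**(A2)** $\Omega$ is compact, all $f_i$ are continuous, and each mapping $X_i(\cdot)$ is lower semicontinuous on the set of positions of level $i$.

For bounded objectives, (A1) is only a normalization. Under (A1), backward induction yields $\varepsilon$-rules for every $\varepsilon>0$. The conditions on $\Omega$ in (A2) hold for products of compact sets and for polytopes. The following lemma is classical [2, 7, 8], and a proof is included in the Appendix.

**Lemma 2.1.** *Let* (A1), (A2) *hold. If $x^\nu$ is an $\varepsilon_\nu$-outcome of a position $p^\nu$ of level $i$, $\varepsilon_\nu\to0$ and $x^\nu\to x$, then $x$ is an exact outcome of $\lim p^\nu$. In particular, every position has an exact outcome.*

### 2.2. The regularized problem

Let $g=(g_1,\dots,g_N):\Omega\to[0,1]^N$ satisfy $g_j=f_j$ for $j<k$. The basic choice is $g=(f_1,\dots,f_{k-1})$. Further components are used only in Corollary 2.6, and they are taken to be continuous whenever (A2) is assumed. Put

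$$|a|:=\sum_j|a^{(j)}|,\qquad \Delta:=\{a\in R^N_+\mid |a|\le1\}.$$

Fix $\alpha_1,\dots,\alpha_{k-1}\in(0,1/4]$, and denote their minimum and maximum by $\underline\alpha$ and $\overline\alpha$.

In problem **(P$_\alpha$)**, level $i<k$ chooses $x_i$ together with a vector $a_i\in\Delta$, and level $k$ chooses $x_k$. Level $i$ minimizes $F_i(x,a_{i-1},a_i)$, where

$$F_i(x,a,b):=f_i(x)+\langle a,g(x)\rangle+\frac{|b|}{\alpha_i}. \tag{2.1}$$

Here $a_k=0$, and the last term is absent for $i=k$. Unless stated otherwise, $a_0=0$.

This is again a $k$-level problem. It inherits (A2), so Lemma 2.1 applies to it after scaling. With the basic choice of $g$ it has $(k-1)^2$ additional variables. Polynomial objectives remain polynomial, and their maximal degree grows by at most one.

The objectives of the levels $i,\dots,k$ do not contain $a_1,\dots,a_{i-2}$. Hence the outcomes of a position of level $i$ depend only on $p=(x_1,\dots,x_{i-1})$ and $a=a_{i-1}$. Let $R_i^\varepsilon(p,a)$ be the set of pairs $(x,a_i)$ occurring in the $\varepsilon$-outcomes of such a position.

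The options of level $i$, if it could dictate all later ties and errors, form the set

$$Z_i^\varepsilon(p):=\{(x,b)\in\Omega\times\Delta\mid x\text{ extends }p,\ (x,b')\in R_{i+1}^\varepsilon(x^{\le i},b)\text{ for some }b'\}.$$

For the last level, put $Z_k^\varepsilon(p):=\{(x,0)\mid x\in\Omega\text{ extends }p\}$. The essential point is that $Z_i^\varepsilon(p)$ contains $R_i^\varepsilon(p,a)$ and does not depend on $a$. Define

$$v_i^\varepsilon(p,a):=\inf\{F_i(x,a,b)\mid(x,b)\in Z_i^\varepsilon(p)\}.$$

We drop the superscript when $\varepsilon=0$, and the argument $p$ when $i=1$.

**Theorem 2.2.** *Let* (A1) *hold and let $\varepsilon\ge0$. Define*

$$\delta_k:=\varepsilon,\qquad \delta_i:=\varepsilon+4\sqrt{\delta_{i+1}/\alpha_i}\quad(i<k).$$

*Then, for every level $i$, every position $p$ of that level and every $a\in\Delta$,*

$$v_i^\varepsilon(p,a)\le F_i(x,a,b)\le v_i^\varepsilon(p,a)+\delta_i\qquad\text{for all }(x,b)\in R_i^\varepsilon(p,a). \tag{2.2}$$

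*In particular,* (P$_\alpha$) *is determinate. For $\varepsilon\le1$ its spread, measured by $F_1$, is at most*

$$\delta_1\le\frac{25}{\underline\alpha}\,\varepsilon^{2^{1-k}}. \tag{2.3}$$

**Proof:** The left inequality in (2.2) follows from $R_i^\varepsilon(p,a)\subseteq Z_i^\varepsilon(p)$. The right one holds for $i=k$ by definition. Suppose that it holds for level $i+1$.

Fix an $\varepsilon$-rule from $(p,a)$ with outcome $(\bar x,\bar b)$, and take any $(x,b)\in Z_i^\varepsilon(p)$. It suffices to prove

$$F_i(\bar x,a,\bar b)\le F_i(x,a,b)+\varepsilon+\frac{2\delta_{i+1}}t+\frac{2t}{\alpha_i}\qquad\text{for all }t>0, \tag{2.4}$$

since the infimum over $t$ of the sum of the last two terms is $4\sqrt{\delta_{i+1}/\alpha_i}$.

Any decision with zero weights costs level $i$ at most $2$. Therefore

$$F_i(\bar x,a,\bar b)\le2+\varepsilon,\qquad |\bar b|\le(2+\varepsilon)\alpha_i. \tag{2.5}$$

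Thus (2.4) is clear if $F_i(x,a,b)>2$ or $t>1/4$. In the remaining case we have $|b|\le2\alpha_i\le1/2$ and $t\le1/4$.

Put $d:=e_i+a$, where $e_i$ is the $i$-th unit vector. Then

$$\langle d,g\rangle=f_i+\langle a,g\rangle,\qquad |d|\le2,\qquad b+td\in\Delta .$$

Let $p'=x^{\le i}$. Choose $b'$ with $(x,b')\in R_{i+1}^\varepsilon(p',b)$, and let $(y,b'')$ be any element of $R_{i+1}^\varepsilon(p',b+td)$. Both pairs belong to the same set $Z_{i+1}^\varepsilon(p')$. The induction hypothesis therefore gives

$$\begin{aligned}
F_{i+1}(x,b,b')&\le F_{i+1}(y,b,b'')+\delta_{i+1},\\
F_{i+1}(y,b+td,b'')&\le F_{i+1}(x,b+td,b')+\delta_{i+1}.
\end{aligned}$$

Adding these inequalities yields $t\langle d,g(y)-g(x)\rangle\le2\delta_{i+1}$. Hence

$$F_i(y,a,b+td)\le F_i(x,a,b)+\frac{2\delta_{i+1}}t+\frac{2t}{\alpha_i}. \tag{2.6}$$

In particular, (2.6) holds for the point $y$ which the fixed rule generates after the decision $(x_i,b+td)$. The decision prescribed by that rule is worse than this one by at most $\varepsilon$. This proves (2.4), and hence (2.2).

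Finally, for $\varepsilon\le1$, downward induction gives $\delta_i\le25\,\underline\alpha^{-1}\varepsilon^{2^{i-k}}$. □

**Remark 2.3.** Errors in the objective functions are covered too. If all $f_i$ and $g_j$ change uniformly by at most $\eta$, then each $F_i$ changes by at most $2\eta$. Every $\varepsilon$-solution of the changed problem is then an $(\varepsilon+4\eta)$-solution of (P$_\alpha$).

The exponent in (2.3) cannot be improved.

**Example 2.4.** Let $\Omega=[-1,1]^k$ and $f_i=(1+x_i^2+x_{i+1})/3$, where $x_{k+1}:=0$. Take the basic choice of $g$, and put $a^{(0)}=a^{(k)}=0$. We claim that the exact outcome of a position $(p,a)$ of level $i$ is

$$x_i=-\frac{a^{(i-1)}}{2(1+a^{(i)})},\qquad b=0,\qquad x_j=0\quad(j>i).$$

This is clear for $i=k$. If it holds for level $i+1$, then choosing $b$ moves only $x_{i+1}$, and by at most $|b|/2$. This gains level $i$ at most $|b|/3$ and costs at least $4|b|$. So $b=0$, and minimizing over $x_i$ gives the claim. In particular, $v_i(p,0)=1/3$.

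For $0<\varepsilon\le1$, change the exact rule only along the path with zero weights and

$$x_1=0,\qquad x_i=-\varepsilon^{2^{i-k-1}}\quad(i\ge2).$$

On this path $f_k=(1+\varepsilon)/3$, $f_i=1/3$ for $1<i<k$, and $f_1=(1-\varepsilon^{2^{1-k}})/3$. A level which leaves the path has cost at least $1/3$. So we have an $\varepsilon$-rule, and the spread of (P$_\alpha$) is at least $\varepsilon^{2^{1-k}}/3$.

### 2.3. Solvability

**Theorem 2.5.** *Let* (A1), (A2) *hold. Then the following is true at every level $i$ of* (P$_\alpha$).

1. *The set $R_i(p,a)$ is nonempty and compact, it depends upper semicontinuously on $(p,a)$, and*
$$R_i(p,a)=\operatorname{Argmin}\{F_i(x,a,b)\mid(x,b)\in Z_i(p)\}. \tag{2.7}$$
2. *The optimal value function $v_i$ is continuous.*
3. *The value $v_i(p,a)$ is also the pessimistic value. That is, it equals the infimum, over the decisions of level $i$, of the largest value of $F_i$ at an exact outcome of the decision.*

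**Proof:** By Lemma 2.1, $R_i$ has nonempty values and a compact graph. For $i=1$, regard $a_0$ as the decision of an additional top level.

Theorem 2.2 with $\varepsilon=0$ gives the inclusion "$\subseteq$" in (2.7). Conversely, let $(x,b)$ be a minimizer. After the decision $(x_i,b)$ use an exact rule which generates $x$, and after all other decisions use arbitrary exact rules. All resulting pairs lie in $Z_i(p)$, so $(x_i,b)$ is an optimal decision. This proves Part 1.

The graph of $v_i$ is a continuous image of the graph of $R_i$. It is therefore compact, which proves Part 2.

Part 3 is trivial for $i=k$. For $i<k$, apply (2.6) with $\delta_{i+1}=0$ to a minimizer $(x,b)$ and let $t\searrow0$. □

By (2.7), the solutions of (P$_\alpha$) are exactly those of its usual optimistic formulation. That formulation is therefore solvable at every level and after all earlier decisions. A perturbation of the leader's objective makes the point $x$ unique and stable as well.

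**Corollary 2.6.** *Let* (A1), (A2) *hold, and let $g$ contain all coordinates of $x$, affinely scaled into $[0,1]$. For almost every $a_0\in\Delta$ there are $x^*$ and $C$ such that all $\varepsilon$-solutions of* (P$_\alpha$), *$0\le\varepsilon\le1$, satisfy*

$$\|x-x^*\|\le C\varepsilon^{2^{-k}}.$$

## 3. The algorithm and its convergence

### 3.1. Convergence for fixed α

Theorem 2.2 allows a method for (P$_\alpha$) to break ties arbitrarily and to minimize inexactly. In this subsection, let $\Omega=X_1\times\dots\times X_k$ be compact. Let all $f_i,g_j$ be Lipschitz continuous with constant $L$ for the norm $\max_i\|x_i\|$.

**Backward induction algorithm:**

*Step 1.* Choose $\eta>0$ and $\varepsilon_0\ge0$. Select finite $\eta$-nets of $X_1,\dots,X_k$ and of $(\Delta,|\cdot|)$. Set $i:=k$.

*Step 2.* For every position of level $i$ formed from net points, store a net decision which minimizes $F_i$ up to $\varepsilon_0$, given the stored decisions of the later levels.

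*Step 3.* If $i>1$, set $i:=i-1$ and go to Step 2. Otherwise return the point generated by the stored decisions.

**Theorem 3.1.** *Under* (A1) *and the assumptions of this subsection, the result is an $\varepsilon$-solution of* (P$_\alpha$) *with*

$$\varepsilon=\varepsilon_0+2(2L+1+1/\underline\alpha)\eta .$$

*If $\varepsilon\le1$, its value $F_1$ differs from $v_1(0)$ by at most $25\,\underline\alpha^{-1}\varepsilon^{2^{1-k}}$.*

**Proof:** Fix maps which round each decision to a nearest net point. At an arbitrary position, prescribe the decision stored for the rounded position. Rounding a play of this rule gives the corresponding play of the stored rule. It changes each $F_i$ by at most $(2L+1+1/\underline\alpha)\eta$. So the extended rule is an $\varepsilon$-rule. Exact solutions are $\varepsilon$-solutions too, and (2.3) applies. □

### 3.2. Convergence for variable α

We first show that the regularization selects among the solutions of the original problem.

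**Theorem 3.2.** *Let* (A1) *hold and $\varepsilon\le1$. The $x$-part of every $\varepsilon$-solution of* (P$_\alpha$) *is an $(\varepsilon+3\overline\alpha)$-solution of* (P). *If* (A2) *holds too, every accumulation point of these $x$-parts for $\varepsilon,\overline\alpha\to0$ solves* (P).

**Proof:** Fix an $\varepsilon$-rule of (P$_\alpha$). We lift the positions $p$ of (P) to positions $\hat p$ of (P$_\alpha$), starting with the empty position. If the rule prescribes $(\bar x_i,\bar b)$ at $\hat p$, lift $(p,\bar x_i)$ to $(\hat p,\bar x_i,\bar b)$. For $y_i\ne\bar x_i$, lift $(p,y_i)$ to $(\hat p,y_i,0)$.

Define a rule of (P) by prescribing $\bar x_i$ at $p$. It generates from $p$ the same point of $\Omega$ as the given rule generates from $\hat p$. By (2.5), all weight vectors in lifted positions have norm at most $3\overline\alpha$.

Let $\bar x$ be generated from $p$, and let $y$ be generated from $(p,y_i)$ with $y_i\ne\bar x_i$. If $a$ is the weight vector which level $i$ receives at $\hat p$, then

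$$f_i(\bar x)\le F_i(\bar x,a,\bar b)\le F_i(y,a,0)+\varepsilon\le f_i(y)+3\overline\alpha+\varepsilon .$$

This proves the first assertion. The second follows from Lemma 2.1. □

The optimistic formulation of (P) is defined by $S_{k+1}:=\Omega$ and

$$\begin{aligned}
\varphi_i(p)&:=\inf\{f_i(x)\mid x\in S_{i+1},\ x\text{ extends }p\},\\
S_i&:=\{x\in S_{i+1}\mid f_i(x)=\varphi_i(x^{\le i-1})\}.
\end{aligned}$$

Its solution set is $S_1$. The example in Section 1 shows that $S_1$ may be empty, so we need one more assumption.

**(A3)** The functions $\varphi_2,\dots,\varphi_k$ are finite and continuous.

For $k=2$, (A3) follows from (A2). Under (A2) and (A3), each $S_i$ is compact and contains an extension of every position of level $i$.

**Theorem 3.3.** *Let* (A1)–(A3) *hold. There are positive functions $\gamma_1,\dots,\gamma_{k-2}$, depending on the problem, with the following property. If $\alpha_1\to0$ and*

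$$\alpha_{j+1}\le\gamma_j(\alpha_j),\qquad j=1,\dots,k-2, \tag{3.1}$$

*then the optimal value of* (P$_\alpha$) *converges to $\varphi_1$, and all accumulation points of the $x$-parts of its solutions belong to $S_1$.*

**Proof:** The objects $Z_i$ and $v_i$ depend only on $(\alpha_i,\dots,\alpha_{k-1})$. Call this vector admissible if (3.1) holds for $j\ge i$. Define

$$\begin{aligned}
U_i&:=\sup\{[v_i(x^{\le i-1},a)-f_i(x)-\langle a,g(x)\rangle]_+\mid x\in S_{i+1},\ a\in\Delta\},\\
L_i&:=\sup_p\,[\varphi_i(p)-v_i(p,0)]_+ .
\end{aligned}$$

We construct the functions $\gamma_j$ by downward induction, so that the following holds along every admissible sequence with $\alpha_i\to0$:

(a) $U_i\to0$.

(b) If $(x^\nu,b^\nu)\in Z_i(p^\nu)$ for the $\nu$-th parameter vector, $b^\nu\to0$ and $x^\nu\to x$, then $x\in S_{i+1}$.

(c) $L_i\to0$.

For $i=k$ there are no parameters, $U_k=L_k=0$, and (b) is clear. Let the assertions hold for level $i+1$. Since (a) and (c) hold along every admissible sequence, we can choose $\gamma_i(\alpha_i)\in(0,\alpha_i]$ such that admissibility implies

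$$U_{i+1}+L_{i+1}\le\alpha_i^3 .$$

For $i=k-1$ nothing has to be chosen.

To prove (a), take $x\in S_{i+1}$ and $a\in\Delta$. Put $p'=x^{\le i}$, $d=e_i+a$ and $t=\alpha_i^2$, and choose $(y,b')\in R_{i+1}(p',td)$. We have $x\in S_{i+2}$ and $f_{i+1}(x)=\varphi_{i+1}(p')$. Hence

$$\begin{aligned}
\varphi_{i+1}(p')-L_{i+1}+t\langle d,g(y)\rangle&\le F_{i+1}(y,td,b')=v_{i+1}(p',td)\\
&\le\varphi_{i+1}(p')+t\langle d,g(x)\rangle+U_{i+1}.
\end{aligned}$$

It follows that $\langle d,g(y)\rangle\le\langle d,g(x)\rangle+\alpha_i$. The pair $(y,td)$ lies in $Z_i(x^{\le i-1})$, and $|td|/\alpha_i\le2\alpha_i$. Thus $U_i\le3\alpha_i$.

To prove (b), put $\tilde p^\nu=(x^\nu)^{\le i}$ and choose $c^\nu$ with $(x^\nu,c^\nu)\in R_{i+1}(\tilde p^\nu,b^\nu)$. Then $c^\nu\to0$ by (2.5), or $c^\nu=0$ if $i+1=k$. So (b) for level $i+1$ gives $x\in S_{i+2}$. Moreover,

$$f_{i+1}(x^\nu)\le v_{i+1}(\tilde p^\nu,b^\nu)\le\varphi_{i+1}(\tilde p^\nu)+|b^\nu|+U_{i+1}.$$

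By (A3), we obtain $f_{i+1}(x)\le\varphi_{i+1}(x^{\le i})$ in the limit. Hence $x\in S_{i+1}$.

To prove (c), take any positions $p^\nu$ and pairs $(x^\nu,b^\nu)\in R_i(p^\nu,0)$. By (2.5), $b^\nu\to0$. Along any subsequence with $x^\nu\to x$, assertion (b) gives $x\in S_{i+1}$. Therefore

$$\liminf v_i(p^\nu,0)\ge f_i(x)\ge\varphi_i(x^{\le i-1})=\lim\varphi_i(p^\nu).$$

The last equation follows from (A3) for $i\ge2$ and is trivial for $i=1$. Compactness of $\Omega$ now gives (c).

For $i=1$, (a) and (c) yield $v_1(0)\to\varphi_1$. By (2.5) and (b), an accumulation point $x$ of solutions lies in $S_2$. It also satisfies $f_1(x)\le\lim v_1(0)=\varphi_1$. Thus $x\in S_1$. □

## 4. Regularizing terms which are fixed in advance

In [3] the weight is fixed before the leader decides. We now ask how far one can get in this way, by adding to the objectives small functions of the objective values and introducing no new variables.

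### 4.1. Three levels

Let $k=3$. Proposition 4.3 below shows that constant weights fail, so we let the weights of the last level depend on $f_1$. We keep $f_1$ and replace the other objectives by

$$\tilde f_2=f_2+\beta f_1,\qquad \tilde f_3=f_3+u(f_1)(f_2-3)+w(f_1)f_1. \tag{4.1}$$

Fix an integer $q\ge1$ and $\sigma\in(0,1]$. Let $\rho:R\to[-1,1]$ be a smooth function which equals $1$ on $(-\infty,0]$ and $-1$ on $[1,\infty)$. Put $\sigma_j:=\sigma2^{-qj}/(j(j+1))$ and

$$u(\tau):=\sum_{j\ge1}\sum_{l=0}^{2^j-1}\xi_{jl}\,\rho(2^j\tau-l),\qquad
w(\tau):=\sum_{j\ge1}\sum_{l=0}^{2^j-1}\zeta_{jl}\,\rho(2^j\tau-l).$$

Draw $\beta$ uniformly from $[0,\sigma]$ and $\xi_{jl},\zeta_{jl}$ uniformly from $[0,\sigma_j]$, all independently. This distribution does not depend on the problem.

For fixed $j$ and $\tau$, at most one summand of each series has a nonzero derivative of positive order. Hence $u$ and $w$ belong to $C^q$, with norms at most $C_q\sigma$.

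**Theorem 4.1.** *Let $k=3$, let* (A1) *hold, and let $0<\theta<1/(q+3)$. Almost surely, problem* (4.1) *is determinate and $D(\varepsilon)=O(\varepsilon^\theta)$. Moreover, for each $\varepsilon>0$, $D(\varepsilon)$ is bounded by a random variable with mean at most $C\varepsilon^\theta$, where $C$ does not depend on the problem.*

The proof uses a perturbation which makes the last level help the second one where the leader's cost is low, and oppose it elsewhere.

**Lemma 4.2.** *Consider a three-level problem with bounded objectives $f_1,c_2,c_3$, where $0\le c_2\le2$. Let $r,h,s\in(0,1]$, $t\in R$ and $2\varepsilon\le s$. Put*

$$\psi:=c_2-3,\qquad W:=\rho\big((f_1-t)/r\big)\,\psi .$$

*Suppose that the problem has an $\varepsilon$-solution $x^0$ with $f_1(x^0)\le t$. Then every $\varepsilon$-solution of the problem with objectives $f_1$, $c_2+hf_1$, $c_3+sW$ satisfies*

$$f_1\le t+r+\frac{7\varepsilon}{sh}.$$

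**Proof:** We have $\psi\le-1$ and $\psi\le W\le-\psi$. Moreover, $W=\psi$ where $f_1\le t$, and $W=-\psi\ge1$ where $f_1\ge t+r$.

Fix an $\varepsilon$-rule of the first problem which generates $x^0$, and any $\varepsilon$-rule of the second problem. For $z\in X_2(x_1^0)$, let $x(z)$ and $y(z)$ be the points which these rules generate from $(x_1^0,z)$. Adding the two optimality inequalities of the last level gives

$$W(y(z))\le W(x(z))+e,\qquad e:=2\varepsilon/s\le1. \tag{4.2}$$

For $y^0:=y(x_2^0)$ this implies

$$\psi(y^0)\le W(y^0)\le\psi(x^0)+e\le0 .$$

In particular, $f_1(y^0)<t+r$.

Let $y=y(z)$ be the point which the second rule generates from $x_1^0$. Suppose that $f_1(y)\ge t+r$. By (4.2) and the optimality inequality of level 2 in the first rule,

$$-\psi(y)=W(y)\le-\psi(x(z))+e\le-\psi(x^0)+\varepsilon+e .$$

Thus $\psi(y)\ge\psi(y^0)-\varepsilon-2e$. The optimality inequality of level 2 in the second rule gives

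$$\psi(y)+hf_1(y)\le\psi(y^0)+hf_1(y^0)+\varepsilon .$$

Consequently,

$$f_1(y)\le t+r+\frac{2\varepsilon+2e}{h}\le t+r+\frac{6\varepsilon}{sh}.$$

This bound is trivial if $f_1(y)<t+r$. The leader's decision in the second rule is worse than $x_1^0$ by at most $\varepsilon$, and the lemma follows. □

**Proof of Theorem 4.1:** Fix $j$ and put

$$r=2^{-j},\qquad h=\sigma r,\qquad s=\sigma_jr,\qquad \varepsilon_j=\frac{rsh}7=\frac{\sigma^2r^{q+3}}{7j(j+1)} .$$

Let $m_j$ and $M_j$ be the infimum and the supremum of $f_1$ over all points which are $\varepsilon$-solutions of (4.1) for some $\varepsilon<\varepsilon_j$.

The objectives depend continuously, in the uniform norm, on the coefficient sequence with its product topology. An $\varepsilon$-rule remains an $(\varepsilon+2\eta)$-rule under uniform changes of size $\eta$. Hence $m_j$ is upper semicontinuous and $M_j$ is lower semicontinuous, so both are measurable.

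For $0\le l<2^j$, consider the map

$$(\beta,\xi_{jl},\zeta_{jl})\mapsto(\beta+h,\ \xi_{jl}+s,\ \zeta_{jl}+s\beta),$$

which leaves the other coefficients fixed. It is injective and preserves volume. The image lies outside $[0,\sigma]\times[0,\sigma_j]^2$ with probability at most $3r$.

This map changes the objectives (4.1) exactly as in Lemma 4.2 with $t=lr$. Therefore

$$\Pr(m_j<lr)\le\Pr(M_j\le(l+2)r)+3r .$$

Summing over $l$, we obtain

$$\begin{aligned}
E(1-m_j)&=\int_0^1\Pr(m_j<t)\,dt\le r+r\sum_{l=0}^{2^j-1}\Pr(m_j<lr)\\
&\le4r+\int_{2r}^{1+2r}\Pr(M_j\le t)\,dt\le6r+E(1-M_j).
\end{aligned}$$

Thus $E(M_j-m_j)\le6\cdot2^{-j}$. It follows that $\sum_jj^{-2}2^j(M_j-m_j)$ has finite mean. Hence $M_j-m_j=O(j^22^{-j})$ almost surely.

For $\varepsilon_{j+1}\le\varepsilon<\varepsilon_j$ we have $D(\varepsilon)\le M_j-m_j$ and $j^22^{-j}\le C\varepsilon^\theta$, where $C$ depends only on $\sigma,q,\theta$. For $\varepsilon\ge\varepsilon_1$ use $D(\varepsilon)\le1$. Both assertions follow. □

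### 4.2. The limits of this approach

The exponent in Theorem 4.1 decreases as the regularizing terms become smoother. For bounds which are uniform over all problems, this cannot be avoided.

**Proposition 4.3.** *For every integer $q\ge1$ there is $\delta\in(0,1]$ such that, for each $\varepsilon\in(0,2^{-q}]$, some three-level problem satisfying* (A1), (A2) *has the following property.*

*Let $P_2,P_3\in C^q([0,1]^2)$ have all partial derivatives of orders $0,\dots,q$ bounded in absolute value by $\delta/4$. After $P_i(f_1,f_2)$ is added to $f_i$, $i=2,3$, we have*

$$D(\varepsilon)\ge\delta\varepsilon^{1/q}.$$

*If $P_3$ is also a polynomial of degree less than $q$, then even $D(0)\ge\delta\varepsilon^{1/q}$.*

**Proof:** Let $K=[0,1]\times[-1,1]$. For $\delta=1/n$, put

$$G^\pm:=\{\delta,2\delta,\dots,1\}\times\{\pm\delta,\pm2\delta,\dots,\pm1\}.$$

We claim that for some $n$, no polynomial $Q$ of degree less than $q$ satisfies

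$$Q(0)<Q(z^+)<Q(z^-)\qquad\text{for all }z^+\in G^+,\ z^-\in G^-. \tag{4.3}$$

Otherwise, normalize such polynomials by $Q(0)=0$ and $\max_K|Q|=1$, and take a subsequential limit for $n\to\infty$. The limit satisfies $0\le Q(z^+)\le Q(z^-)$ for all $z^+$ and $z^-$ in the closed upper and lower halves of $K$. Taking $z^-=0$ shows that it vanishes on the upper half. So it vanishes identically, a contradiction.

Fix such an $n$ and put $\lambda=\varepsilon^{1/q}\le1/2$. The problem is as follows.

- Level 1 chooses a polynomial $Q_0$ of degree less than $q$ with $0\le Q_0\le1$ on $K$.
- Level 2 chooses a menu, either $\{0\}\cup G^+$ or a pair $\{z^+,z^-\}$ with $z^\pm\in G^\pm$.
- Level 3 chooses a point $z$ from the menu.

The objectives are $f_1=\lambda z_1$, $f_2=1/2+\lambda z_2$ and $f_3=Q_0(z)$.

By the bound on the first derivatives of $P_2$, the perturbed level 2 strictly prefers every point of $G^-$ to $0$, and $0$ to every point of $G^+$.

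Let $T$ be the Taylor polynomial of degree $q-1$ at $0$ of the function $z\mapsto P_3(\lambda z_1,1/2+\lambda z_2)$. On $K$ the remainder is at most $(\delta/4)(2\lambda)^q/q!\le\varepsilon/2$ in absolute value, and $|T|\le1/2$. Thus every minimizer of $Q:=Q_0+T$ on a menu is an $\varepsilon$-optimal decision of level 3. It is optimal if the remainder vanishes.

For $Q_0=1/2-T$ the polynomial $Q$ is constant. Level 3 may then choose $0$ from the first menu and $z^+$ from every pair. Level 2 takes the first menu, and we obtain an $\varepsilon$-solution with $f_1=0$.

On the other hand, (4.3) fails for every $Q_0$. So level 3 may either choose a nonzero point from the first menu, or choose $z^-$ from some pair. In both cases an optimal decision of level 2 leads to $z\ne0$. Using these choices after every $Q_0$ gives an $\varepsilon$-solution with $f_1\ge\delta\lambda$.

Both solutions are exact if the remainder vanishes. □

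Hence the best uniform exponent for sufficiently small $C^q$ terms lies between $1/(q+3)$ and $1/q$. Sufficiently small polynomial terms of bounded degree do not give determinacy in general. This includes constant weights.

With four levels, no small continuous function of the objective values helps.

**Proposition 4.4.** *There is a four-level problem satisfying* (A2) *with the following property. If continuous functions $P_i(f_1,\dots,f_4)$ with $|P_i|<1/4$ are added to the objectives $f_i$, then $D(\varepsilon)\ge1/2$ for all $\varepsilon>0$.*

**Proof:** Let $x_1\in[-1,1]$ and $x_2,x_3,x_4\in\{0,1\}$, with $x_3\le x_2$. Define the objectives by the table.

| Outcome | Condition | $f_1$ | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|---|---|
| A | $x_3=0,\ x_4=0$ | 1 | 2 | 0 | 0 |
| B | $x_3=1$ | 0 | 1 | 1 | 0 |
| C | $x_3=0,\ x_4=1$ | 1 | 0 | 2 | $x_1$ |

The perturbation preserves the strict preferences of levels 2 and 3 among A, B and C. At $x_3=0$, the preference of level 4 is given by the sign of

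$$x_1+P_4(1,0,2,x_1)-P_4(1,2,0,0).$$

This expression does not depend on $x_2$, and it vanishes at some $x_1^*\in(-1,1)$.

First let level 4 make the same optimal choice at $x_3=0$ for both values of $x_2$. If it chooses A, then level 3 takes $x_3=0$, and the outcome is A. If it chooses C, then level 2 takes $x_2=0$, and the outcome is C. The leader's cost exceeds $3/4$ for every $x_1$. So there is an $\varepsilon$-solution with cost above $3/4$.

Now change the rule after $x_1^*$. At $x_3=0$, let level 4 choose A if $x_2=0$ and C if $x_2=1$. After $x_2=1$, level 3 then takes B. Level 2 prefers B to A and chooses $x_2=1$. This gives a solution with cost below $1/4$. □

Adding levels with a single feasible decision extends this example to every $k>4$. After scaling, Theorem 2.2 applies to all these problems.

## 5. Remarks about the scope of the results

1. The results concern global minimization at every level. For fixed $k$, Theorem 3.1 needs a mesh which is polynomial in the desired accuracy, with an exponent independent of the dimension. The number of net points is still exponential in the dimension.

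2. Penalizing optimality gaps, as in [14], also produces stable substitutes. There the leader selects the lower level variables. In (P$_\alpha$) every level keeps its own decision, and (2.2) holds whatever the lower levels do within their tolerances.

3. All constraints are part of $\Omega$ and are respected by all levels. Upper level constraints which lower levels ignore, as in [3, Section 5], must first be moved into the objectives. Theorem 2.2 permits any bounded penalty, even a discontinuous one. The results which use (A2) require a continuous penalty.

4. Without (A3), we do not identify which solutions of (P) are selected in Theorem 3.2. We also do not know the best exponent in Theorem 4.1.

## Appendix

**Proof of Lemma 2.1:** We use downward induction on $i$. The case $i=k+1$ is trivial.

Let $p=\lim p^\nu$, and fix $\varepsilon_\nu$-rules which generate $x^\nu$ from $p^\nu$. By the induction hypothesis, $x$ is an exact outcome of $(p,x_i)$.

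For any other $y_i\in X_i(p)$, lower semicontinuity gives $y_i^\nu\in X_i(p^\nu)$ with $y_i^\nu\to y_i$. The $\nu$-th rule generates a point $y^\nu$ from $(p^\nu,y_i^\nu)$, and

$$f_i(x^\nu)\le f_i(y^\nu)+\varepsilon_\nu .$$

Let $y$ be an accumulation point of $\{y^\nu\}$. By the induction hypothesis it is an exact outcome of $(p,y_i)$, and $f_i(x)\le f_i(y)$. Join the corresponding exact rules and prescribe $x_i$ at $p$. This gives an exact rule from $p$ with outcome $x$.

Existence follows by taking $p^\nu=p$ and $\varepsilon_\nu=1/\nu$, and using the compactness of $\Omega$. □

**Proof of Corollary 2.6:** The function $v_1$ is concave on $\Delta$, being an infimum of affine functions. By Alexandrov's theorem (cf. [13, Chapter 13]), a finite concave function has a second-order Taylor expansion at almost every interior point of its domain. Let $a_0$ be such a point.

Exact solutions are $\varepsilon$-solutions. Hence Theorem 2.2 gives

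$$v_1^\varepsilon(a)\le v_1(a)\le v_1^\varepsilon(a)+\delta_1\qquad\text{for all }a\in\Delta .$$

Let $(x,b)\in R_1^\varepsilon(a_0)$. Then $F_1(x,a,b)\ge v_1(a)-\delta_1$ for all $a$, and $F_1(x,a_0,b)\le v_1(a_0)+\delta_1$. For $a$ near $a_0$, subtraction yields

$$\langle a-a_0,g(x)\rangle\ge v_1(a)-v_1(a_0)-2\delta_1\ge\langle a-a_0,\nabla v_1(a_0)\rangle-C'\|a-a_0\|^2-2\delta_1 .$$

Thus, for all sufficiently small $t>0$,

$$\|g(x)-\nabla v_1(a_0)\|\le C't+2\delta_1/t .$$

For $\varepsilon=0$ this gives $g(x)=\nabla v_1(a_0)$, which determines $x=x^*$. For small $\varepsilon>0$, take $t=\sqrt{\delta_1}$ and use (2.3). The remaining values of $\varepsilon$ are covered by enlarging $C$, since $\Omega$ is bounded. □
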